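# Gaps in the three-moments efficient frontier – a characterisation for portfolios with positive expected excess return

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study mean-variance-skewness efficient portfolios with positive expected excess return, for a riskless asset and $n$ risky ones with nonsingular covariance matrix, short sales being allowed. The efficient frontier is not, in general, the sector between the Markowitz line and the highest skewness line. Its Sharpe ratios, as fractions of the maximal one, form an interval ending at 1 together with finitely many half-open intervals, and every such pattern occurs. A pattern with $m\ge1$ gaps is realised with $O(m^{1/3})$ assets, an order which is optimal for almost all patterns. For $n\ge3$, the largest possible number of pieces lies between $\frac34 2^{n/2}$ and $2^n$. Finally, away from the Markowitz point and up to an additive constant, the curves giving the highest skewness coefficient for each Sharpe ratio are exactly the semialgebraic, Lipschitz, semiconvex functions.

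*JEL classification:* C61; G11

*Keywords:* Cubic forms; Efficient set; Portfolio choice; Semialgebraic sets; Skewness.

## 1. Introduction

With a riskless asset and short sales, the mean-variance frontier is a half-line in every market. When investors also like skewness, as in Ingersoll (1975) and Kraus and Litzenberger (1976), the frontier becomes a surface whose shape depends on the market. Athayde and Flôres (2001) showed that this surface is a cone. Under regularity and uniqueness assumptions, their Proposition 4 and the argument following it identify the frontier with the part of the minimum variance surface lying between two lines: Markowitz's and that of highest skewness. They also saw in simulations that the frontier can split in two when the most skewed portfolio has a negative mean.

Later work has mostly addressed computation or special distributions. Briec et al. (2007) and Kerstens et al. (2011) locate and draw the frontier by means of the shortage function. Mencía and Sentana (2009) obtain it in closed form for location-scale mixtures of normals. Athayde and Flôres (2022) give one equation for the three versions of the optimisation problem. For independent assets, Horobeţ (2025) counts the complex critical portfolios of a cumulant utility and finds the degree of the feasible variety. As far as we know, the question of which sets can be efficient has not been answered.

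We answer it for portfolios with positive expected excess return, with no restriction on the third moments. The single sector description can fail with two independent assets, even when both lines lie in the positive quadrant. In its place we prove a necessary and sufficient condition for a set to be the set of efficient relative Sharpe ratios of some market. We also find the order of the number of assets needed to realise a typical set with $m$ gaps, and show that the maximal number of pieces with $n$ assets is $2^{\Theta(n)}$. Lastly, we characterise the curves generating the cone. This last result holds up to a vertical translation, on any closed range of Sharpe ratios from zero to a value below the maximal one.

Section two fixes the notation and states three lemmas. Section three describes the efficient portfolios of an arbitrary market, and section four gives examples, including those with exponentially many pieces. The two characterisations are proved in section five. Section six concludes.

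## 2. Preliminaries: notation and three lemmas

### 2.1 A normalised notation

Let $n\ge2$. Let $x\ne0$ be the vector of mean excess returns, $M_2$ the positive definite covariance matrix and $M_3$ the $n\times n^2$ matrix of third central moments. A portfolio $\alpha\in\mathbb R^n$ has mean excess return $R=\alpha'x$, variance $\sigma^2=\alpha'M_2\alpha$ and skewness $s=\alpha'M_3(\alpha\otimes\alpha)$. It is *efficient* if no portfolio is at least as good in each of $R$, $-\sigma$, $s$ and better in one. The *frontier* is the set of points $(R,\sigma,s)$ of efficient portfolios with $R>0$. Its *pieces* are its connected components.

Put $A_0=x'M_2^{-1}x$, $u=M_2^{1/2}\alpha$ and $e=M_2^{-1/2}x/\sqrt{A_0}$. Then
$$R=\sqrt{A_0}\,e\cdot u,\qquad \sigma=|u|,\qquad s=T(u),$$
where $e$ is a unit vector and $T$ is a cubic form. We call $(e,T)$ a *market*.

Every such pair comes from arbitrage-free returns. Indeed, write $T(u)=\sum_j(v_j\cdot u)^3$. Take independent two-point variables $\xi_j$ with mean 0, third moment 1 and a variance $\delta$ so small that $I-\delta\sum v_jv_j'$ is positive definite. Let $G$ be an independent centred normal vector with this covariance matrix. The excess returns $e+\sum\xi_jv_j+G$ have the required moments and full support.

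A nonzero portfolio has a *relative Sharpe ratio* $\rho=R/(\sigma\sqrt{A_0})$ and a skewness coefficient $\gamma=s/\sigma^3$. The Markowitz line is $\rho=1$. If $R>0$, the *direction* of the portfolio, in the sense of Athayde and Flôres, is $k=s^{1/3}/R=\gamma^{1/3}/(\rho\sqrt{A_0})$.

With $S$ denoting the unit sphere, the highest skewness coefficient for a given $\rho\in[-1,1]$ is
$$F(\rho)=\max_{u\in S,\ e\cdot u=\rho}T(u)=\max_{v\in S,\ v\perp e}T\big(\rho e+\sqrt{1-\rho^2}\,v\big).\tag{1}$$
The function $F$ is continuous, and it depends continuously on $(e,T)$ in the uniform norm. If $\rho$ is a local maximum of $F$, any $u$ attaining (1) is a local maximum of $T$ on $S$. Local maxima need not be strict.

A set is *semialgebraic* if it is a finite Boolean combination of polynomial inequalities, and a function is semialgebraic if its graph is. We use the following standard facts (Bochnak et al., 1998).

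- Sets defined from semialgebraic ones by quantifiers are semialgebraic. In particular, $F$ is semialgebraic.
- A semialgebraic subset of the line is a finite union of points and intervals.
- A bounded semialgebraic function on an interval is analytic outside finitely many points, at which it has convergent one-sided Puiseux expansions.
- Semialgebraic maps do not increase dimension.

### 2.2 Three lemmas

Our markets will be perturbations of one in which many portfolios tie for the highest skewness. To build it we use extra coordinates to stand for products of earlier ones. This device is familiar in polynomial optimisation, and Nesterov (2003) used it for cubic forms on the sphere.

Let $V_1,\dots,V_d$ be Euclidean spaces. For each $j\ge2$ fix indices $1\le j',j''<j$ and a bilinear map $B_j:V_{j'}\times V_{j''}\to V_j$ with $|B_j(y,\tilde y)|=|y||\tilde y|$. For a unit vector $z\in V_1$, define unit vectors $\omega_1(z)=z$ and $\omega_j(z)=B_j(\omega_{j'}(z),\omega_{j''}(z))$. For $u=(h,y_1,\dots,y_d)\in\mathbb R\oplus V_1\oplus\dots\oplus V_d$, let
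$$T_0(u)=h|y_1|^2+\varepsilon\sum_{j=2}^d y_j\cdot B_j(y_{j'},y_{j''}).\tag{2}$$

**Chain Lemma:** *For all small $\varepsilon>0$ there is a unit vector $r=(r_0,\dots,r_d)$ with positive entries such that $T_0$ attains its maximum $\mu>0$ on $S$ exactly on*
$$\mathcal M=\{(r_0,r_1\omega_1(z),\dots,r_d\omega_d(z)):|z|=1\}.$$
*Moreover, $r\to(1/\sqrt3,\sqrt{2/3},0,\dots,0)$ as $\varepsilon\to0$, and for some $c=c(\varepsilon)>0$,*
$$T_0(u)\le\mu-c\,\operatorname{dist}(u,\mathcal M)^2\qquad(u\in S).\tag{3}$$

The second lemma is the usual perturbation argument for a nondegenerate critical manifold.

**Perturbation Lemma:** *Fix $\varepsilon$ as above and let $\dim V_1=2$, so that $\mathcal M$ is a circle. Let $T_1$ be a cubic form whose restriction to $\mathcal M$ has only nondegenerate critical points. There is a neighbourhood $U$ of $\mathcal M$ in $S$ such that, for small $\eta>0$, the critical points of $T_0+\eta T_1$ on $U$ correspond bijectively to those of $T_1|_{\mathcal M}$. Corresponding points are at distance $O(\eta)$, and one is a local maximum if and only if the other is. This holds uniformly, and the points vary continuously, when $T_1$ ranges over a compact set of such forms.*

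**Envelope Lemma:** *Let $\psi:\mathbb R\to\mathbb R$ be convex and semialgebraic, $J\subset[-1,1]$ a nondegenerate closed interval, and $0<\delta<1$. There are an integer $p$ and a polynomial $P(t,w)$ on $\mathbb R\times\mathbb R^p$ such that $P(t,w)\le\psi(t)$ whenever $|t|\le1$ and $|w|\le2$. For each $t\in J$, equality holds at some $w$ with $|w|\le\delta$.*

The three lemmas are proved in the Appendix.

## 3. Efficient portfolios

Scaling down a portfolio improves its skewness when that skewness is negative. Both signs are handled at once by the continuous semialgebraic function
$$\Phi(\rho)=\min\{F(\rho),\,F(\rho)/\rho^3\},\qquad 0<\rho\le1,$$
which equals $F$ where $F\ge0$ and $F/\rho^3$ where $F\le0$. Define
$$E=\{\rho\in(0,1]:\ \Phi(\rho')<\Phi(\rho)\text{ for all }\rho'\in(\rho,1]\}.\tag{4}$$

**Proposition 1:** *A portfolio with $R>0$ is efficient if and only if $\gamma=F(\rho)$ and $\rho\in E$.*

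**Proof:** By homogeneity we may take $\sigma=1$. The condition $\gamma=F(\rho)$ is clearly necessary, so assume it. A dominating portfolio has the form $tu'$, with $u'\in S$, $\rho'=e\cdot u'\ge\rho$ and $\rho/\rho'\le t\le1$. If $\rho'=\rho$, then $t=1$ and nothing is improved.

If $\rho'>\rho$, each such $t$ strictly improves the mean or the variance. So $tu'$ dominates exactly when $t^3T(u')\ge F(\rho)$. For given $\rho'$, the largest value of the left side is $F(\rho')$ if $F(\rho')\ge0$, and $(\rho/\rho')^3F(\rho')$ otherwise. For each combination of signs of $F(\rho)$ and $F(\rho')$, this value is at least $F(\rho)$ exactly when $\Phi(\rho')\ge\Phi(\rho)$. ∎

The frontier is thus homeomorphic to $E\times(0,\infty)$. We write $k(\rho)=F(\rho)^{1/3}/(\rho\sqrt{A_0})$. By (4), this function is strictly decreasing on $E$.

**Proposition 2:** *In every market,*
$$E=\big([b_0,1]\cup[b_1,a_1)\cup\dots\cup[b_m,a_m)\big)\setminus\{0\},\qquad 1\ge b_0>a_1>b_1>\dots>a_m>b_m\ge0,\tag{5}$$
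*for some $m\ge0$. Moreover:*

*i) each positive $b_i$ is a local maximum of $\Phi$, and $\Phi(a_i)=\Phi(b_{i-1})$ for $i\ge1$;*

*ii) the number $m+1$ of pieces is at most $2^n$;*

*iii) for all but finitely many $\rho\in E$, every efficient portfolio with ratio $\rho$ satisfies $2M_2\alpha=\lambda_1x+3\lambda_2M_3(\alpha\otimes\alpha)$ with $\lambda_1,\lambda_2>0$.*

**Proof:** The set $E$ contains 1 and is a finite union of points and intervals. Let $\rho\in E$, $\rho<1$, and $\Phi(1)<v<\Phi(\rho)$. The largest point at which $\Phi\ge v$ belongs to $E$, exceeds $\rho$, and tends to $\rho$ as $v\uparrow\Phi(\rho)$. Hence $E$ contains a right neighbourhood of $\rho$. On the other hand, if $b>0$ and $(b,b+\delta)\subset E$, then $\Phi$ is strictly decreasing on $[b,b+\delta)$, and so $b\in E$. These two facts give (5).

i) Let $\rho\in(0,1]\setminus E$, and let $b$ be the first point of $E$ to its right. The largest maximiser of $\Phi$ on $[\rho,1]$ belongs to $E$, so it is $b$. Thus $\Phi(\rho)\le\Phi(b)$, and $b$ is a local maximum. In particular $\Phi(a_i)\le\Phi(b_{i-1})$. The reverse inequality follows on approaching $a_i$ from within $E$.

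ii) Suppose $m\ge1$, so that $T\ne0$, and consider the values $\Phi(b_0)<\dots<\Phi(b_{m-1})$. Let $u_i$ attain $F(b_i)$.

If $\Phi(b_i)\le0$, then $\Phi=F/\rho^3$ near $b_i$. Hence $u_i/b_i$ is a local maximum of $T$ on the hyperplane $e\cdot u=1$, with value $\Phi(b_i)$. A polynomial of degree at most three cannot have two local maxima with different values, as restriction to the line joining them shows. So this case occurs at most once.

If $\Phi(b_i)>0$, then $u_i$ is a local maximum of $T$ on $S$. It is not a global one, because $\Phi$ takes larger values on the next piece. Counting also $\max_ST$, we find at least $m$ positive critical values of $T$ on $S$.

If $u$ is a critical point with value $\gamma>0$, then $\nabla T(u)=3\gamma u$. So $u/\gamma$ is a critical point of $\Psi(w)=\frac32\sum w_j^2-T(w)$, with value $1/(2\gamma^2)$. By Bézout's inequality (Fulton, 1998, Example 8.3.1), the complex zero set of $n$ polynomials of degree at most two has at most $2^n$ irreducible components. The function $\Psi$ is constant on each component of $\{\nabla\Psi=0\}$, and it vanishes on any component through the origin. Hence $m\le2^n-1$.

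iii) Outside a finite subset of $E$, we have that $\rho<1$, $F(\rho)\neq0$, $F$ is differentiable at $\rho$ and $\Phi'(\rho)<0$. Let $u$ attain $F(\rho)$. Then $u$ maximises $T(w)-F(e\cdot w)$ on $S$, so
$$\nabla T(u)=F'e+\nu u,\qquad \nu=3F-\rho F',$$
the value of $\nu$ coming from Euler's identity. If $F>0$, then $F'=\Phi'<0$, so $\nu>0$. If $F<0$, then $\nu=-\rho^4\Phi'>0$, so $F'<0$. The required equation therefore holds with the positive multipliers $\lambda_1=-2F'/(\nu\sqrt{A_0})$ and $\lambda_2=2/\nu$. Rescaling the portfolio preserves their signs. ∎

The number $2^n-1$ in this proof is the tensor eigenvector count of Cartwright and Sturmfels (2013).

## 4. Examples and the number of pieces

The proof of Proposition 2 gives a condition under which the frontier is a single sector. If $T(e)>0$ and every local maximum of $T$ on $S$ with positive value is global, then $m=0$. Families of cubic forms whose local maxima are all global are given by Lasserre (2026).

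Some condition is needed. Take two independent assets of unit variance, with
$$T(u)=u_1^3+2u_2^3,\qquad e=(24/25,\,7/25).$$
The Markowitz portfolio has positive skewness. The unique maximiser of $T$ on $S$ is the second asset, with $\rho=7/25$. Thus both canonical lines lie in the positive quadrant, and $7/25$ and 1 belong to $E$.

The unit vectors with $\rho=117/125$ are $(4/5,3/5)$ and $(3116,-237)/3125$, and both have $T<1$. The first asset has $\rho=120/125$ and $T=1$, so it dominates them. Hence $m\ge1$. By Proposition 2, $F(a_1)=F(b_0)>0$, so $k(b_0)<k(a_1)$. The directions in $(k(b_0),k(a_1)]$ lie between the canonical lines, yet none of them contains an efficient portfolio.

The number of gaps can grow exponentially with $n$. Cubic forms with exponentially many local maxima on the sphere are well known (Auffinger et al., 2013), but a local maximum produces a piece only if no portfolio dominates it. We secure this by symmetry.

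**Proposition 3:** *For every $n\ge3$ there is a nonempty open set of markets with $n$ risky assets whose frontiers have at least $\frac34 2^{n/2}$ pieces.*

**Proof:** Let $d=\lfloor(n-1)/2\rfloor$ and $N=3\cdot2^{d-1}\ge\frac34 2^{n/2}$. In (2), take $V_j=\mathbb C$, $j'=j''=j-1$, and complex multiplication for $B_j$. Then $\omega_j(z)=z^{2^{j-1}}$. Let
$$T^*=T_0+\eta\operatorname{Re}y_d^3 .$$
On $\mathcal M$ we have $\operatorname{Re}y_d^3=r_d^3\operatorname{Re}z^N$, whose critical points are nondegenerate.

For small $\eta>0$, the global maximisers of $T^*$ on $S$ are close to $\mathcal M$, so they have $h>0$ and $y_1\ne0$. By the Perturbation Lemma they are finite in number. There are at least $N$ of them, because $T^*$ is invariant under $y_j\mapsto\zeta^{2^{j-1}}y_j$ whenever $\zeta^N=1$. If $n$ is even, add a coordinate on which $T^*$ does not depend. The maximum $\mu^*$ is positive, so the maximisers do not change.

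Choose $e$ near the $h$-axis so that $N$ maximisers have distinct ratios $\rho_1>\dots>\rho_N>0$. The function $F^*$ of the market $(e,T^*)$ equals $\mu^*$ at only finitely many points. Pick $t_i\in(\rho_{i+1},\rho_i)$ with $F^*(t_i)<\mu^*$.

Now put $T(u)=T^*(u)-\delta(e\cdot u)|u|^2$, so that $F(\rho)=F^*(\rho)-\delta\rho$. The maximum of $F$ on $[t_i,1]$ lies between $\mu^*-\delta\rho_i$ and $\mu^*-\delta t_i$. For small $\delta>0$, therefore,
$$\max\{0,F(t_i)\}<\max_{[t_i,1]}F<F(\rho_{i+1}),\qquad 1\le i<N.\tag{6}$$
These inequalities persist in nearby markets. The first shows that $t_i\notin E$. The second shows that the largest maximiser of $F$ on $[\rho_{i+1},1]$, which belongs to $E$, lies in $[\rho_{i+1},t_i)$. Since also $1\in E$, there are at least $N$ pieces. ∎

## 5. The possible efficient frontiers

We can now prove the main result: (5) is the only restriction on $E$.

**Proposition 4:** *For $m\ge0$, let $n_m=6\lceil(2m+2)^{1/3}\rceil-3$.*

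*i) A subset of $(0,1]$ is the set of efficient relative Sharpe ratios of some market if and only if it has the form (5). Each such set is realised with $n_m$ risky assets and $F>0$ on $[0,1]$.*

*ii) A set is the set of efficient directions of some market with $T(e)>0$ if and only if it has the form*
$$\big([k_0,l_0]\cup(k_1,l_1]\cup\dots\cup(k_m,l_m]\big)\setminus\{\infty\},\qquad 0<k_0\le l_0<k_1<l_1<\dots<k_m<l_m\le\infty.$$
*Again $n_m$ risky assets suffice.*

*iii) If $\binom{n+2}{3}<2m+1$, the lists $(b_0,a_1,b_1,\dots,a_m,b_m)$ realised with $n$ risky assets form a set of measure zero in $\mathbb R^{2m+1}$.*

**Proof:** Necessity in i) is Proposition 2. We prove sufficiency in four steps.

*Step 1: a circle of ties.* Let $q=\lceil(2m+2)^{1/3}\rceil$. List the distinct numbers $i$, $iq$, $iq^2$, for $1\le i\le q$, as $1=w_1<\dots<w_d$. Then $d=3q-2$, and each $w_j$ with $j\ge2$ is a sum $w_{j'}+w_{j''}$ of earlier terms. Apply the Chain Lemma with $V_j=\mathbb C$ and complex multiplication. The dimension is $2d+1=n_m$, and $\mathcal M$ consists of the points
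$$u(\theta)=\big(r_0,\ r_1\exp(\mathrm iw_1\theta),\dots,r_d\exp(\mathrm iw_d\theta)\big).$$
We have $u(0)\cdot u(\theta)=g(\cos\theta)$, where $g$ is a polynomial whose coefficients tend to those of $(1+2\xi)/3$ as $\varepsilon\to0$. Fix $\varepsilon$ so that $g'>0$ on $[-1,1]$ and $g(-1)<0$. Then $g$ maps $[-1,1]$ diffeomorphically onto $I=[g(-1),1]$.

Set $y_0=h$ and $w_0=0$. By expansion in base $q$, each integer $0\le l\le q^3$ is a sum $w_a+w_b+w_j$. The cubic form $\operatorname{Re}(y_ay_by_j)/(r_ar_br_j)$ then equals $\cos l\theta$ on $\mathcal M$. Hence to each polynomial $P$ of degree at most $2m+2$ we can assign, linearly, a cubic form $T_1$ with
$$T_1(u(\theta))=P(\cos\theta).\tag{7}$$
Both $T_0$ and $T_1$ are invariant under complex conjugation of all the $y_j$.

*Step 2: a polynomial with the required pattern.* Take a list as in (5). If $b_m=0$, replace it by a fixed number in $(g(-1),0)$. Let $\mathbf c$ be the vector of those entries which lie in $(0,1)$. We let $\mathbf c$ vary in a small closed cube centred at its prescribed value $\mathbf c^*$, and keep the other entries fixed.

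Put $\alpha_i=g^{-1}(a_i)$, $\beta_i=g^{-1}(b_i)$ and $W(\xi)=\prod_{i=0}^m(\xi-\beta_i)$. If $b_0=1$, replace the factor $\xi-\beta_0$ by $-1$. As in the classical construction of the Green function for several intervals (see Widom, 1969), we seek a monic polynomial $Q$ of degree $m$ with
$$\int_{\alpha_i}^{\beta_{i-1}}WQ\,d\xi=0,\qquad i=1,\dots,m.\tag{8}$$
Since $W$ has constant sign on each of these open intervals, any polynomial satisfying (8) has a zero in each. So no nonzero polynomial of degree below $m$ satisfies (8), and the linear system for the coefficients of $Q$ is nonsingular. Thus $Q$ exists, depends continuously on $\mathbf c$, and has exactly one zero, a simple one, in each interval.

Let $P'=-WQ$, $P(0)=0$, and $\varphi=P\circ g^{-1}$. The signs of $P'$ and (8) give the following properties.

- The local maxima of $\varphi$ on $I$ are exactly the $b_i$, and $\varphi(b_0)<\dots<\varphi(b_m)$.
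- The difference $\varphi-\varphi(b_{i-1})$ is positive on $[b_i,a_i)$ and negative on $(a_i,b_{i-1})$.
- $\varphi(g(-1))<\varphi(b_m)$.

The zeros of $P'$ are simple and lie in $(-1,1)$, so all critical points of $P(\cos\theta)$ are nondegenerate.

*Step 3: a market with nearly this pattern.* Let $T=T_0+\eta T_1$, with $T_1$ as in (7). Let $e$ be the critical point of $T$ on $S$ which the Perturbation Lemma associates with $u(0)$. By uniqueness, $e$ is fixed by conjugation. We claim that, uniformly in $\rho\in I$ and in $\mathbf c$,
$$F(\rho)=\mu+\eta\,\varphi(\rho)+O(\eta^{3/2}).\tag{9}$$

For the lower bound, take a rotation within $O(\eta)$ of the identity which sends $u(0)$ to $e$. It sends $u(\theta)$ to a point with ratio $g(\cos\theta)$. At that point $T=\mu+\eta P(\cos\theta)+O(\eta^2)$, because the points of $\mathcal M$ are critical for $T_0$ on $S$.

This lower bound and (3) show that any $u$ attaining $F(\rho)$ is within $O(\sqrt\eta)$ of some $u(\theta)$. Then $g(\cos\theta)=\rho+O(\sqrt\eta)$, and $T(u)\le\mu+\eta T_1(u)$ gives the upper bound.

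By the Perturbation Lemma, the local maxima of $T$ near $\mathcal M$ form one conjugate pair for each $b_i<1$, together with $e$ itself if $b_0=1$. The members of a pair have the same ratio $\tilde b_i=b_i+O(\eta)$. If $b_0=1$, set $\tilde b_0=1$. Since the maximisers in (1) are near $\mathcal M$, every local maximum of $F$ in $(g(-1),1]$ is one of the $\tilde b_i$. By (9), $F$ has a local maximum near each $b_i$. So, for small $\eta$, its local maxima there are exactly the $\tilde b_i$.

A continuous function with no local maximum inside an interval first decreases strictly and then increases strictly, where either part may be empty. It follows that $F$ decreases strictly on $[\tilde b_0,1]$, and that it falls and then rises on each $[\tilde b_i,\tilde b_{i-1}]$. By (9), $F(\tilde b_i)>F(\tilde b_{i-1})$. Hence $F-F(\tilde b_{i-1})$ has a single zero $\tilde a_i$ in $(\tilde b_i,\tilde b_{i-1})$, where it changes sign. In the same way, $F\le F(\tilde b_m)$ on $[g(-1),\tilde b_m]$. Finally, $F>0$ on $I$.

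Therefore $E$ is the set (5) with endpoints $\tilde a_i$, $\tilde b_i$, a negative $\tilde b_m$ being read as 0.

*Step 4: exact endpoints.* Let $\tilde{\mathbf c}(\mathbf c)$ be the vector of those new endpoints which correspond to the entries of $\mathbf c$. It is continuous in $\mathbf c$. For the $\tilde b_i$ this is part of the Perturbation Lemma, and each $\tilde a_i$ is the only sign change of a continuously varying function. By (9), $\tilde{\mathbf c}(\mathbf c)\to\mathbf c$ uniformly on the cube as $\eta\to0$.

For small $\eta$, the map $\mathbf c\mapsto\mathbf c^*+\mathbf c-\tilde{\mathbf c}(\mathbf c)$ thus sends the cube into itself. By Brouwer's theorem it has a fixed point, at which $\tilde{\mathbf c}=\mathbf c^*$. This proves i).

ii) If $T(e)>0$, then $F\ge T(e)$ on $E$, and Proposition 2 gives $F(a_i)=F(b_{i-1})$. Hence $k(a_i)>k(b_{i-1})$, and $k(E)$ has the stated form.

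Conversely, carry out the construction with $a_i=k_0/k_i$ and $b_i=k_0/l_i$. In Step 4, replace each entry $\rho$ of $\tilde{\mathbf c}$ by
$$k(1)/k(\rho)=\rho\,\big(F(1)/F(\rho)\big)^{1/3}.$$
The resulting map is still continuous and, by (9), still tends uniformly to the identity. A fixed point gives the prescribed ratios of directions. Multiplying $T$ by a positive constant then makes $k(1)=k_0$.

iii) After a rotation, $e$ is a fixed vector. On the set of forms $T$ giving exactly $m$ gaps, the list of endpoints is a semialgebraic function of the $\binom{n+2}3$ coefficients of $T$. Its image has dimension at most $\binom{n+2}3$. ∎

We turn to the shape of the pieces. Fix $0<\bar\rho<1$ and let $J=[0,\bar\rho]$. Call $\varphi:J\to\mathbb R$ *admissible* if it is semialgebraic, Lipschitz and semiconvex, the last meaning that $\varphi(\rho)+A\rho^2$ is convex for some $A\ge0$.

That maxima of compact families of smooth functions are semiconvex is classical (Rockafellar, 1982). Bolte et al. (2024) represent large classes of semialgebraic functions as values of polynomial bilevel programmes. Here the only programme available is (1), with a cubic form, a sphere and one linear constraint.

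**Proposition 5:**

*i) A function $\varphi:J\to\mathbb R$ is admissible if and only if there are a market and a constant $K$ with $F=K+\varphi$ on $J$. In that case every sufficiently large $K$ can be used, with the same number of assets.*

*ii) A subset of the plane is a vertical translate of the set of efficient pairs $(\rho,\gamma)$ with $0<\rho<\bar\rho$, in some market with $T(e)>0$, if and only if it equals*
$$\{(\rho,\varphi(\rho)):\ 0<\rho<\bar\rho,\ \ \varphi(\rho')<\varphi(\rho)\text{ for all }\rho'\in(\rho,\bar\rho]\}\tag{10}$$
*for some admissible $\varphi$.*

**Proof:** i) The functions of $\rho$ on the right of (1) have uniformly bounded first and second derivatives on $J$. Their maximum $F$ is therefore Lipschitz and semiconvex there, hence admissible.

Conversely, let $\varphi$ be admissible. Extend $\varphi+A\rho^2$ to a convex function $\psi$ on $\mathbb R$ by its one-sided tangents at the ends of $J$, and put $\tilde\varphi=\psi-A\rho^2$. Choose $\kappa$ with $\max\{1/2,(3\bar\rho-1)/2\}<\kappa<1$. Let $P$ be given by the Envelope Lemma with $\delta=\sqrt{1-\kappa^2}$, and let $d=\max\{2,\deg P\}$.

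Apply the Chain Lemma with $V_j=(\mathbb R^{p+2})^{\otimes j}$, $j'=j-1$, $j''=1$, and the tensor product for $B_j$. Then $\omega_j(z)=z^{\otimes j}$. Write $y_1=(y_{1,0},\tilde y,y_{1,p+1})$ with $\tilde y\in\mathbb R^p$, and define $e$ by
$$e\cdot u=h/\sqrt3+\sqrt{2/3}\;y_{1,0}.$$
On $\mathcal M$ this is an affine function of the first coordinate $z_0$ of $z$, and it tends to $(1+2z_0)/3$ as $\varepsilon\to0$. Fix $\varepsilon$ so that $r_1\ge1/2$ and the values of $e\cdot u$ for $|z_0|\le\kappa$ cover $J$.

The polynomial $\Pi(u)=P(e\cdot u,\tilde y/r_1)-A(e\cdot u)^2$ has degree at most $d$ and involves only $h$ and $y_1$. It satisfies
$$\Pi(u)\le\tilde\varphi(e\cdot u)\qquad(u\in S).\tag{11}$$
For each $\rho\in J$, equality holds at a point of $\mathcal M$ with $e\cdot u=\rho$. To find it, take $z=(z_0,w,\sqrt{1-z_0^2-|w|^2})$, where $|z_0|\le\kappa$ gives the ratio $\rho$ and $w$ comes from the Envelope Lemma.

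We next replace $\Pi$ by a cubic form. For polynomials, write $f\equiv\tilde f$ if $f-\tilde f=O(\operatorname{dist}(u,\mathcal M)^2)$ on $S$. A product of two polynomials vanishing on $\mathcal M$ is $\equiv0$. Let $\mathcal C$ be the vector space of polynomials equivalent to a cubic form. It contains the linear forms, since they can be multiplied by $|u|^2$.

Put $H=h/r_0$ and $Z=y_1/r_1$. For a word $\mathbf i=i_1\dots i_j$ with $1\le j\le d$, let $Y_{\mathbf i}$ be the corresponding coordinate of $y_j/r_j$, and let $Z^{\mathbf i}=Z_{i_1}\cdots Z_{i_j}$. On $\mathcal M$ we have $H=1$ and $Y_{\mathbf i}=Z^{\mathbf i}$. So each polynomial $G(Z)$ of degree at most $d$ agrees on $\mathcal M$ with a linear form. Consequently $G(Z)Q\in\mathcal C$ for every quadratic form $Q$ vanishing on $\mathcal M$.

Taking $Q=(H^2-|u|^2)/2\equiv H-1$ gives
$$G(Z)(H-1)\in\mathcal C\qquad(\deg G\le d).\tag{12}$$
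In particular $1=H-(H-1)\in\mathcal C$. If $\deg G$ plus the length of the word $\mathbf il$ is at most $d$, we also get
$$G(Z)(Y_{\mathbf i}Z_l-Y_{\mathbf il})\equiv G(Z)(Y_{\mathbf i}Z_l-HY_{\mathbf il})+G(Z)Z^{\mathbf il}(H-1)\in\mathcal C.$$
The telescoping identity
$$Z^{\mathbf i}=Y_{\mathbf i}+\sum_{a=1}^{j-1}\big(Y_{i_1\dots i_a}Z_{i_{a+1}}-Y_{i_1\dots i_{a+1}}\big)Z_{i_{a+2}}\cdots Z_{i_j}$$
now shows that $\mathcal C$ contains every $G(Z)$ of degree at most $d$. Since $H^aG(Z)\equiv G(Z)+a(H-1)G(Z)$, it follows from (12) that $\Pi\in\mathcal C$.

There is thus a cubic form $T_1$ with $|T_1-\Pi|\le C\operatorname{dist}(u,\mathcal M)^2$ on $S$. For $K\ge C\mu/c$, let $T=(K/\mu)T_0+T_1$. By (3), $T\le K+\Pi$ on $S$, with equality on $\mathcal M$. Together with (11) and its equality cases, this gives
$$F\le K+\tilde\varphi\ \text{ on }[-1,1],\qquad F=K+\varphi\ \text{ on }J.\tag{13}$$

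ii) When $T(e)>0$, one may write $F$ for $\Phi$ in (4). The efficient pairs with $0<\rho<\bar\rho$ are then the set (10) for the admissible function $\varphi=\max\{F,\max_{[\bar\rho,1]}F\}$. Adding a constant preserves admissibility.

Conversely, replacing $\varphi$ by $\max\{\varphi,\varphi(\bar\rho)\}$ does not change (10). So we may assume $\varphi'(\bar\rho-)\le0$. For $\rho\ge\bar\rho$ we then have
$$\tilde\varphi(\rho)=\varphi(\bar\rho)+\varphi'(\bar\rho-)(\rho-\bar\rho)-A(\rho-\bar\rho)^2\le\varphi(\bar\rho).$$
By (13), $F\le F(\bar\rho)$ on $[\bar\rho,1]$. Since $T_0(e)>0$, we also have $T(e)>0$ for large $K$. By Proposition 1, the efficient pairs with $0<\rho<\bar\rho$ are the set (10) raised by $K$. ∎

Neither restriction in part i) can simply be removed. A constant is needed because $T$ is odd, which forces $F(0)\ge0$. The point $\rho=1$ must be excluded because $F(\rho)-F(1)$ is of exact order $\sqrt{1-\rho}$ whenever $e$ is not critical for $T$ on $S$.

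## 6. Conclusions

For portfolios with positive expected excess return, the three-moments frontier is a finite union of sectors, and (5) describes exactly how these can be arranged. The multipliers of the minimum variance programme are positive on all but finitely many efficient rays. However, lying between the two canonical lines does not make a direction efficient. The test is the global comparison (4).

Some questions remain open. We have not found the exact exponential growth rate of the maximal number of pieces, which lies between $\sqrt2$ and 2. Nor does Proposition 5 determine which constants $K$ are possible, or which shapes occur at the Markowitz point itself.

## Appendix

**Proof of the Chain Lemma:** Consider
$$\Lambda_\varepsilon(t)=t_0t_1^2+\varepsilon\sum_{j\ge2}t_jt_{j'}t_{j''}$$
on the half-sphere $\{t\in\mathbb R^{d+1}:|t|=1,\ t_1\ge0\}$. There, $\Lambda_0=t_0(1-t_0^2-\sum_{j\ge2}t_j^2)$. Its only maximiser is $(1/\sqrt3,\sqrt{2/3},0,\dots,0)$, and its Hessian at that point is negative definite.

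For small $\varepsilon$, therefore, $\Lambda_\varepsilon$ has a unique maximiser $r$, which is nondegenerate and tends to that point. With $\mu=\Lambda_\varepsilon(r)$, we get $\mu-\Lambda_\varepsilon(t)\ge c'|t-r|^2$ on the half-sphere, for some $c'>0$.

The coefficients of $\Lambda_\varepsilon$ are nonnegative, so $(|r_0|,\dots,|r_d|)$ is also a maximiser, and $r\ge0$. The entries $r_0$ and $r_1$ are positive. For $j\ge2$, Lagrange's condition gives $3\mu r_j=\partial_j\Lambda_\varepsilon(r)\ge\varepsilon r_{j'}r_{j''}$. By induction, all entries are positive.

For $u\in S$, let $t=(|h|,|y_1|,\dots,|y_d|)$. Then $T_0(u)\le\Lambda_\varepsilon(t)\le\mu$, with equality throughout on $\mathcal M$. Put $D=\mu-T_0(u)$, so that $|t-r|^2\le D/c'$.

If $|t-r|\ge\frac12\min_jr_j$, then $D$ is bounded below by a positive constant, and (3) holds for small $c$. Otherwise all $t_j$ are bounded away from zero. With $\hat y_j=y_j/t_j$, we have
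$$D\ge\Lambda_\varepsilon(t)-T_0(u)=(|h|-h)t_1^2+\frac\varepsilon2\sum_{j\ge2}t_jt_{j'}t_{j''}\,\big|\hat y_j-B_j(\hat y_{j'},\hat y_{j''})\big|^2.$$
Hence $|h-r_0|=O(\sqrt D)$ and, by induction on $j$, $|\hat y_j-\omega_j(\hat y_1)|=O(\sqrt D)$. So $\operatorname{dist}(u,\mathcal M)=O(\sqrt D)$, which is (3). ∎

**Proof of the Perturbation Lemma:** Use tubular coordinates $(\theta,\nu)$ around $\mathcal M=\{\nu=0\}$ in $S$. By (3), the Hessian of $T_0$ in $\nu$ is negative definite on a thin tube $U$. The same holds for $T_0+\eta T_1$ when $\eta$ is small.

By the implicit function theorem and strict concavity, $T_0+\eta T_1$ has exactly one critical point on each fibre of $U$. It is a maximum $\nu(\theta,\eta)=O(\eta)$, which is smooth in $\theta$, $\eta$ and the coefficients of $T_1$. The value there is $\mu+\eta G(\theta,\eta)$, where $G$ is smooth and $G(\cdot,0)=T_1|_{\mathcal M}$.

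For $\eta>0$, the critical points and local maxima of $T_0+\eta T_1$ on $U$ correspond to those of $G(\cdot,\eta)$. The implicit function theorem, applied to $\partial_\theta G=0$, gives the stated correspondence and its continuity. Compactness gives uniformity. ∎

**Proof of the Envelope Lemma:** A *Nash* map is one which is analytic and semialgebraic. Split $J$ into finitely many intervals, with ends $t_0,t_1$ in either order, such that $\psi$ is analytic at every point of the interval except perhaps $t_0$. Put $\tau=t_0+(t_1-t_0)v^N$ for $v\in[0,1]$. By the Puiseux expansions, for suitable $N$ both $\chi=\psi(\tau)$ and the bounded derivative $\ell=\psi'(\tau)$ extend from $(0,1]$ to analytic functions of $v$ near $[0,1]$.

Setting $v=\cos^2\theta$, we obtain finitely many Nash maps $(\tau,\chi,\ell)$ on the unit circle. The ranges of their first components cover $J$, and by convexity
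$$\chi=\psi(\tau),\qquad \psi(t)\ge\chi+\ell\,(t-\tau)\quad\text{for all }t.\tag{A.1}$$

We use the Artin–Mazur theorem (Bochnak et al., 1998, Theorem 8.4.4). It states that a Nash map on a connected Nash submanifold of Euclidean space factors as a Nash diffeomorphism onto an open subset of a nonsingular real algebraic set, followed by a polynomial map. Each of our circles thus becomes a compact open subset $\mathcal V'$ of a nonsingular algebraic curve $\mathcal V$, and $\tau,\chi,\ell$ become polynomials.

There is a polynomial $G$ which is positive on $\mathcal V'$ and negative on $\mathcal V\setminus\mathcal V'$. To see this, let $\mathcal V'\subset\{|w|\le a\}$. By the Weierstrass theorem, some polynomial exceeds 1 on $\mathcal V'$ and is negative on the part of $\mathcal V\setminus\mathcal V'$ where $|w|\le2a$. Subtract from it a high power of $|w|^2/(2a^2)$.

The set $\{(w,v):w\in\mathcal V,\ v^2=G(w)\}$ is a compact nonsingular algebraic curve projecting onto $\mathcal V'$. Place these finitely many curves in parallel hyperplanes of one space $\mathbb R^p$, and interpolate the polynomials across the hyperplanes. We obtain a compact nonsingular algebraic curve $X$ and polynomials $\tau,\chi,\ell$ which satisfy (A.1) on $X$, with $\tau(X)=J$. Let $f_1,f_2,\dots$ be finitely many generators of the ideal of $X$. Their gradients span the normal space at every point of $X$.

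By (A.1), for each $x\in X$ the function $\chi-\ell(x)\tau$ attains its minimum over $X$ at $x$. So the field $\Omega=\nabla\chi-\ell\,\nabla\tau$ is normal to $X$.

For each set $I$ of $p-1$ indices, let $\Delta_I$ be the Gram determinant of the $\nabla f_i$ with $i\in I$. Where $\Delta_I\ne0$ on $X$, Cramer's rule writes $\Delta_I\Omega$ as a combination of these gradients with polynomial coefficients. After multiplication by $\Delta_I$, the identity holds on all of $X$. Summing over $I$ gives
$$\Delta\,\Omega=\sum_ig_i\nabla f_i\quad\text{on }X,$$
where the $g_i$ are polynomials and $\Delta=\sum_I\Delta_I^2$ is positive on $X$.

Adjoin a variable $v$, replace $\chi$ by $\chi-v\sum_ig_if_i$, and then add $v\Delta-1$ to the list of the $f_i$. We keep the names $X$, $w$ and $p$ for the enlarged objects. The set $X$ is still a compact smooth curve, it is the zero set of the $f_i$, and their gradients span its normal spaces. Property (A.1) is preserved, and now
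$$\nabla\chi=\ell\,\nabla\tau\quad\text{at every point of }X.\tag{A.2}$$

Choose $a$ with $X\subset\{|w|\le\delta a\}$. For $|w|\le2a$, let $x$ be a nearest point of $X$ and put $D=|w-x|$. By (A.1) at $x$, and then by (A.2),
$$\begin{aligned}\chi(w)+\ell(w)(t-\tau(w))-\psi(t)&\le\big[\chi(w)-\chi(x)-\ell(x)(\tau(w)-\tau(x))\big]+(\ell(w)-\ell(x))(t-\tau(w))\\&\le C_1D^2+C_1D\,|t-\tau(w)|\\&\le C_2D^2+(t-\tau(w))^2,\end{aligned}$$
with constants independent of $t$ and $w$.

On this ball $\sum f_i^2\ge c''D^2$ for some $c''>0$. Near $X$ this holds because the gradients span the normal spaces, and elsewhere it holds by compactness. Hence
$$\tilde P(t,w)=\chi(w)+\ell(w)(t-\tau(w))-(t-\tau(w))^2-(C_2/c'')\sum_if_i(w)^2$$
is at most $\psi(t)$ for $|w|\le2a$, with equality when $w\in X$ and $\tau(w)=t$. The polynomial $P(t,w)=\tilde P(t,aw)$ has the required properties. ∎
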